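# Blockwise differentiability and a smoothing error bound in law for nonlinear complementarity problems with a continuous $P_0$ function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonlinear complementarity problem for a $P_0$ function $F$ that is merely continuous on $\mathbb R^n$. Such a function may be nowhere differentiable. We show that its principal minors nevertheless exist as nonnegative measures. At almost every point the indices split into blocks, each block of $F$ is differentiable in its own variables, and the resulting block diagonal Jacobian has the densities of these measures as its principal minors. For almost every $q$ the problem for $F+q$ has at most one solution, and the smoothing path of Wu and Zhao converges to it when it exists. Finally, let both $q$ and the lower bounds carry independent Gaussian noise of fixed variance. Then the laws of the path point at $\mu$ and of the solution differ in total variation by $O(n\mu^2\ln(1/\mu))$, plus the probability that no solution has $x$ and $F(x)$ below a fixed level. The constant does not depend on $F$, and the order in $\mu$ is sharp.

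## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

Throughout, $F$ is a continuous $P_0$ function: whenever $x\ne y$, some index $i$ satisfies $x_i\neq y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. If the product can always be made positive, $F$ is a $P$ function.

Smoothing Newton methods [1, 2] replace (1) by equations $\Phi(\mu,x)=0$ and drive $\mu$ to zero. Their theory has two parts. The topological part needs only continuity. It gives the existence of the path $x(\mu)$ and, when the solution set is nonempty and bounded, its approach to that set [3]-[6]. The quantitative part needs more. It uses the fact that the Jacobian of a differentiable $P_0$ function is a $P_0$ matrix [7], together with nonsingularity at a solution [1, 2] or a condition number such as the handicap [8, 9]. Generic regularity is known for smooth or polynomial data [10, 11].

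For monotone maps, differentiability need not be assumed. Their inverses are single-valued almost everywhere [12], they are differentiable almost everywhere [13], and their minors exist as measures [14]. These facts follow from the Lipschitz parametrization of a monotone graph, which has no counterpart for $P_0$ functions. Indeed, if $W>0$ is continuous and nowhere differentiable, then

$$F(x)=\big(x_1,\;x_2+W(x_1)x_3+W(x_1),\;x_3-x_2/W(x_1)\big)$$

is a $P$ function that fails to be differentiable almost everywhere, and $(x_1,x_2+W(x_1))$ is one that fails everywhere. In the first example, however, the variables $x_2,x_3$ that act on each other do so differentiably.

We prove that this is the general picture. Every continuous $P_0$ function has principal minors in the sense of measures (Theorem 2). Almost everywhere their densities are the principal minors of an actual matrix, and $F$ is differentiable within each irreducible block of that matrix (Theorem 3). This is an analogue for $P_0$ functions of the differentiation theorems of Lebesgue and Mignot.

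The same tools describe the smoothing path of Wu and Zhao [1]. For almost every $q$, solvability of NCP($F+q$) alone makes the whole path converge (Theorem 1). When the bounds and $q$ are random, with independent coordinate pairs having densities, we find the exact law of the solution and of each path point (Theorem 4). For Gaussian noise this gives an error bound in law that involves no Lipschitz constant, modulus of continuity or condition number (Theorem 5). No such bound holds for the distance to the solution (Theorem 6). We are not aware of earlier versions of Theorems 4 and 5, even for affine $F$. All these results concern the exact path and give no iteration count.

We use the following notation. Let $N=\{1,\dots,n\}$, $e=(1,\dots,1)^T$, $t^S=\prod_{i\in S}t_i$ and $T=\mathrm{diag}\{t_i:i\in N\}$. Lebesgue measure is written $|E|$. Continuous images of Borel sets are Lebesgue measurable, and we use this without comment. For $B\subset N$, a *slice* of a map $G$ is the map $x_B\mapsto G_B(x_B,w)$, where $w=x_{N\setminus B}$ is fixed. Boxes and rectangles are bounded and parallel to the axes.

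## 2 The smoothing function and its properties

The smoothing function of [1] is

$$\phi(\mu,a,b)=a+b-\sqrt{[a-\mu^2(a-b)]^2+[b+\mu^2(a-b)]^2+\mu^2}, \tag{2}$$

and $\Phi_i(\mu,x)=\phi(\mu,x_i,F_i(x))$. The zeros of $\Phi(0,\cdot)$ are the solutions of (1). By [1, Theorem 1], for each continuous $P_0$ function and each $0<\mu<1$, the map $\Phi(\mu,\cdot)$ has exactly one zero $x(\mu)$.

**Definition 1.** *Let $\mathcal M$ be the set of continuous functions $\psi(a,b)$ on $\mathbb R^2$ that are nondecreasing in each variable. For $\psi_1,\dots,\psi_n\in\mathcal M$, put $\Psi_i(x)=\psi_i(x_i,F_i(x))$.*

Every such $\Psi$ is a continuous $P_0$ function, because an index that works for $F$ also works for $\Psi$. Slices of $P_0$ functions are again $P_0$ functions.

**Lemma 1.** *Let $0\le\mu<1$, and put*
$$h_\mu(z)=\sqrt{(1-2\mu^2)^2z^2+2\mu^2},\qquad \chi_\mu(a,b)=\tfrac12\big(a+b-h_\mu(a-b)\big).$$

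(i) *The functions $\phi(\mu,\cdot,\cdot)$ and $\chi_\mu$ belong to $\mathcal M$ and have the same sign.*

(ii) *If $\mu>0$, then for each $w$ there is a number $k(w)$ such that $\phi(\mu,a,w)\ge0$ if and only if $a\ge k(w)$. If $\mu\le\frac12$ and $w>0$, then $|k(w)|\le 2\mu^2w+\mu^2/w$.*

*Proof.* Put $\hat a=(1-\mu^2)a+\mu^2b$ and $\hat b=\mu^2a+(1-\mu^2)b$. Then $\phi=\hat a+\hat b-(\hat a^2+\hat b^2+\mu^2)^{1/2}$ is nondecreasing in $\hat a$ and $\hat b$, strictly so if $\mu>0$. Also $h_\mu$ is 1-Lipschitz. With $s=a+b$ and $h=h_\mu(a-b)$ we have $\phi=s-\sqrt{(s^2+h^2)/2}$, which has the sign of $s-h$. This proves (i).

For $\mu>0$,

$$\phi\ge0\iff \hat a,\hat b>0\ \text{ and }\ \hat a\hat b=ab+\mu^2(1-\mu^2)(a-b)^2\ge\mu^2/2. \tag{3}$$

Hence $\phi(\mu,\cdot,w)$ changes sign exactly once, at a point $k$. Let $w>0$ and $\mu\le\frac12$. From $\hat a>0$ we get $k>-\frac43\mu^2w$. If $k>0$, then $\mu^2/2=\hat a\hat b\ge\frac9{16}kw$. ∎

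The next lemma is essentially known [3]-[5]. We include its short proof.

**Lemma 2.** *Let $G$ be a continuous $P_0$ function on $\mathbb R^n$.*

(i) *For $t>0$, the map $G+T$ is a homeomorphism of $\mathbb R^n$.*

(ii) *Let $Q$ be an open box and $r\notin G(\partial Q)$. If $r\in G(Q)$, then $\deg(G,Q,r)=1$ and $G^{-1}(r)\subset Q$. Otherwise the degree is $0$.*

*Proof.* (i) The map is a $P$ function, so it is injective. By invariance of domain it suffices to show that it is proper. Let $\|x^k\|\to\infty$, and pass to a subsequence in which each coordinate is bounded or diverges. Replace the divergent coordinates by $0$ to obtain a bounded sequence $y^k$. For each $k$, some divergent coordinate $i$ satisfies $x_i^k(G_i(x^k)-G_i(y^k))\ge0$. Then $|G_i(x^k)+t_ix_i^k|\ge t_i|x_i^k|-|G_i(y^k)|\to\infty$.

(ii) Let $G(y)=r$. For $0<\tau\le1$, the map $(1-\tau)(G(x)-r)+\tau(x-y)$ is a $P$ function whose only zero is $y$. By homotopy invariance, the degree is $1$ if $y\in Q$ and $0$ if $y\notin Q$. These cases cannot both occur. If $r$ has no preimage, the degree is $0$. ∎

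**Lemma 3.** *Let $G$ be a continuous $P_0$ function on $\mathbb R^n$.*

(i) *The image of each hyperplane $\{x_j=c\}$ is a null set.*

(ii) *Almost every $r\in\mathbb R^n$ has at most one preimage.*

(iii) *$E\mapsto|G(E)|$ is a Radon measure. If continuous $P_0$ functions $G^k$ tend to $G$ locally uniformly, then $|G^k(Q)|\to|G(Q)|$ for every box $Q$.*

*Proof.* Suppose that $r$ has two preimages. Choose an open box $Q$ with rational vertices that contains one and not the other. Lemma 2 gives $r\in G(\partial Q)$. Thus (i) implies (ii) in each dimension.

Statement (i) is trivial for $n=1$. For $n>1$, apply (ii) in dimension $n-1$ to the slice $x_j=c$. It shows that almost every line parallel to the $j$th axis meets $G(\{x_j=c\})$ in at most one point. Fubini's theorem gives (i), and the induction is complete.

By (ii), disjoint sets have almost disjoint images, so $|G(\cdot)|$ is a measure. It is finite on compact sets. By Lemma 2 and the stability of the degree, the indicators of $G^k(Q)$ converge to that of $G(Q)$ outside the null set $G(\partial Q)$. Dominated convergence proves (iii). ∎

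**Theorem 1.** *Let $F$ be a continuous $P_0$ function. For almost every $q\in\mathbb R^n$, NCP($F+q$) has at most one solution. For each such $q$ that admits a solution $x^*$, the smoothing path of $F+q$ converges to $x^*$ as $\mu\to0$.*

*Proof.* The normal map $G(z)=F(z_+)+z-z_+$ is a $P_0$ function. Indeed, if $z_+\ne z'_+$, take the index supplied by $F$. Otherwise any index with $z_i\ne z_i'$ works. The solutions of NCP($F+q$) are the points $z_+$ with $G(z)=-q$, so Lemma 3 gives the first claim.

Let $x^*$ be the unique solution, and form $\Phi$ from $F+q$. By Lemma 2, $\Phi(0,\cdot)$ has degree $1$ on every open box around $x^*$. Since $\Phi(\mu,\cdot)\to\Phi(0,\cdot)$ locally uniformly, this box contains $x(\mu)$ for all small $\mu$. ∎

## 3 Principal minors and differentiability

For $\psi_1,\dots,\psi_n\in\mathcal M$, Lemma 3 provides the measure
$$\lambda[\psi_1,\dots,\psi_n](E)=|\Psi(E)|.$$

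**Definition 2.** *For $S\subset N$, the principal minor measure $\nu_S$ of $F$ is obtained by taking $\psi_i=b$ for $i\in S$ and $\psi_i=a$ for $i\notin S$. The density of its absolutely continuous part is denoted by $p_S$.*

Thus $\nu_\emptyset$ is Lebesgue measure. If $F$ is continuously differentiable, then $d\nu_S=\det F'(x)_{SS}\,dx$.

**Theorem 2.** *Let $F$ be a continuous $P_0$ function. Then $\lambda[\psi_1,\dots,\psi_n]$ is additive and positively homogeneous in each argument. If the $\psi_i\in\mathcal M$ are continuously differentiable, then for every Borel set $E$,*

$$|\Psi(E)|=\sum_{S\subset N}\int_E\ \prod_{i\in S}\partial_b\psi_i\prod_{i\notin S}\partial_a\psi_i\ d\nu_S, \tag{4}$$

*where the derivatives of $\psi_i$ are taken at $(x_i,F_i(x))$. In particular, for $t\ge0$,*

$$|(F+T)(E)|=\sum_{S\subset N}t^{N\setminus S}\,\nu_S(E). \tag{5}$$

*Proof.* Homogeneity is clear. To prove additivity in $\psi_i$, first assume that $\psi_j-\varepsilon a\in\mathcal M$ for all $j\ne i$ and some $\varepsilon\in(0,1)$. By Lemma 2, the map with components $\Psi_j$ ($j\ne i$) and $x_i+F_i(x)$ is a homeomorphism. So for $r\in\mathbb R^{n-1}$, the set $\{x:\Psi_j(x)=r_j,\ j\ne i\}$ is a curve $c_r(s)$ parametrized by $s=x_i+F_i(x)\in\mathbb R$.

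Apply the $P_0$ property of $F$ to two points of this curve. The index cannot be any $j\ne i$, since then $\Psi_j$ would differ at the two points. Hence it is $i$, and both $x_i$ and $F_i$ are nondecreasing in $s$.

It follows that $f_r=\Psi_i\circ c_r$ is continuous and nondecreasing. The section of $\Psi(E)$ over $r$ is $f_r(c_r^{-1}(E))$. Its length is the Stieltjes measure $df_r(c_r^{-1}(E))$, which is additive in $\psi_i$. Integration in $r$ proves additivity in this case. In general, replace $\psi_j$ by $\psi_j+\varepsilon a$ and let $\varepsilon\to0$. Lemma 3 (iii) gives additivity on boxes, and hence on Borel sets.

Formula (4) now follows for linear $\psi_i$. For general $\psi_i$, let $E$ be bounded, and let $\Pi_i$ be the smallest closed rectangle containing the pairs $(x_i,F_i(x))$, $x\in E$. Let $L_i^-$ and $L_i^+$ be the linear functions whose coefficients are the minima and the maxima of the partial derivatives of $\psi_i$ on $\Pi_i$.

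Compose all these functions with the coordinatewise projection onto $\Pi_i$. This changes nothing on $E$, and it puts $\psi_i-L_i^-$ and $L_i^+-\psi_i$ in $\mathcal M$. By additivity,
$$\lambda[L_1^-,\dots,L_n^-](E)\le|\Psi(E)|\le\lambda[L_1^+,\dots,L_n^+](E).$$
Summing over finer and finer partitions proves (4) for bounded $E$, and then for all $E$. ∎

**Lemma 4.** *Let $S\subset B\subset N$, and let $\nu_S^w$ and $p_S^w$ belong to the slice $F_B(\cdot,w)$. Then $p_S(x_B,w)=p_S^w(x_B)$ for almost every $w$ and almost every $x_B$. If $\nu_S$ is absolutely continuous, so is $\nu^w_S$ for almost every $w$.*

*Proof.* The map defining $\nu_S$ preserves $w$, so Fubini's theorem gives $\nu_S=\int\nu_S^w\,dw$. Let $\rho(x_B,w)$ be the upper limit of $\nu_S^w(Q)/|Q|$ as the dyadic cube $Q$ shrinks to $x_B$. It is a Borel function, because $\nu_S^w(Q)$ is continuous in $w$ by Lemma 3. For each $w$, the function $\rho(\cdot,w)$ is a version of $p_S^w$, and the singular part of $\nu_S^w$ is carried by the null set $\{\rho(\cdot,w)=\infty\}$. Integration in $w$ therefore gives the Lebesgue decomposition of $\nu_S$. ∎

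We need three classical facts. The first two are the strong differentiation theorem and the Denjoy–Young–Saks theorem [15]. The third is due to Whitney [16].

**Lemma 5.** (i) *Let $m$ be bounded and measurable on $\mathbb R^2$. For almost every $u$, the mean of $|m-m(u)|$ over a closed rectangle containing $u$ tends to $0$ with the diameter of the rectangle, whatever its shape.*

(ii) *At almost every point, a real function of one variable either has a finite derivative or has difference quotients with upper limit $+\infty$ and lower limit $-\infty$.*

(iii) *Suppose that a continuous map has all its partial derivatives almost everywhere on a measurable set. Then, up to a null set, that set is a countable union of compact sets on each of which the map agrees with a $C^1$ map.*

The key step takes place in the plane. It concerns maps $\omega$ with the following property, which implies the $P_0$ property and passes to slices:

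$$\text{for all } v\ne v' \text{ there is } i \text{ with } v_i\ne v_i' \text{ and }\ 0\le\frac{\omega_i(v)-\omega_i(v')}{v_i-v_i'}\le1. \tag{6}$$

**Lemma 6.** *Let $\omega:\mathbb R^2\to\mathbb R^2$ be continuous and satisfy (6). Suppose that its principal minor measures are absolutely continuous, with densities $m_1,m_2,m_{12}\in[0,1]$. Then $\partial_2\omega_1$ exists almost everywhere on the set $\{m_1m_2\ne m_{12}\}$.*

*Proof.* By (6), $\omega_i$ is nondecreasing and 1-Lipschitz in $v_i$. Hence $m_i=\partial_i\omega_i$ almost everywhere.

*Step 1: a boundary formula.* For $\Pi=[a,a']\times[b,b']$, write $\Box f=f(a',b')-f(a,b')-f(a',b)+f(a,b)$. We claim that

$$\int_\Pi m_{12}=\int_b^{b'}\big[\omega_1\partial_2\omega_2\big]_{v_1=a}^{v_1=a'}dv_2+\int_a^{a'}\big[\omega_2\partial_1\omega_1\big]_{v_2=b}^{v_2=b'}dv_1-\Box(\omega_1\omega_2). \tag{7}$$

For a mollification $\tilde\omega$ of $\omega$, the right side equals $\oint_{\partial\Pi}\tilde\omega_1\,d\tilde\omega_2$. This is the integral over the plane of the winding number of $\tilde\omega(\partial\Pi)$. Along each side of $\Pi$ one component of $\tilde\omega$ is monotone, so the winding number has modulus at most $4$.

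By Lemmas 2 and 3, the winding number converges almost everywhere to the indicator of $\omega(\Pi)$ as $\tilde\omega\to\omega$. Its integral therefore tends to $|\omega(\Pi)|=\int_\Pi m_{12}$. The right side of (7) also passes to the limit, since the functions converge uniformly and the bounded tangential derivatives converge weakly. This proves (7).

*Step 2: rescaling.* Let $u$ satisfy Lemma 5 (i) for all three densities. Write $\bar m_S=m_S(u)$, and suppose that $c=\bar m_1\bar m_2-\bar m_{12}\ne0$. We shall prove that

$$\omega_1(u_1,u_2+h)\ne\omega_1(u)\quad\text{for all sufficiently small } h\ne0. \tag{8}$$

Assume that equality holds along a sequence $h=h_2\to0$. Replacing $\omega(v)$ by $-\omega(-v)$ if necessary, we may take $h_2>0$.

For a rectangle $u+[0,h_1]\times[0,h_2]$, let $O_1$ be the oscillation of $\omega_1$ on its left side, and $O_2$ that of $\omega_2$ on its bottom side. We cannot have both $O_1>3h_1$ and $O_2>3h_2$. Otherwise, combining the coordinates that realize these oscillations gives two points with $|\omega_i(v)-\omega_i(v')|\ge O_i-2h_i>h_i$ for $i=1,2$, contrary to (6).

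Take $h_1=O_1/4$ if $O_1>0$. If $O_1=0$, take $h_1\in(0,h_2]$ so small that $O_2\le 3h_2$. In both cases $h_1\to0$ and $O_i\le4h_i$ for $i=1,2$. Now replace $\omega_i$ by
$$y\mapsto\big[\omega_i(u_1+h_1y_1,u_2+h_2y_2)-\omega_i(u)\big]/h_i,\qquad y\in[0,1]^2.$$
The new maps satisfy (6) and are uniformly bounded. Their densities tend in $L^1$ to the constants $\bar m_S$. The functions $f(b)=\omega_1(0,b)$ and $g(a)=\omega_2(a,0)$ have oscillation at most $4$, and $f(0)=f(1)$.

*Step 3: the contradiction.* By Chebyshev's inequality there are sets $I_1,I_2\subset[0,1]$ of measure $1-o(1)$ such that, uniformly for $a\in I_1$ and $b\in I_2$,
$$\int_0^1|\partial_2\omega_2(a,y)-\bar m_2|\,dy=o(1),\qquad\int_0^1|\partial_1\omega_1(y,b)-\bar m_1|\,dy=o(1).$$
Hence, uniformly in $y\in[0,1]$,

$$\omega_2(a,y)=g(a)+\bar m_2y+o(1),\qquad \omega_1(y,b)=f(b)+\bar m_1y+o(1). \tag{9}$$

Apply (7) with $a,a'\in I_1$ and $b,b'\in I_2$. The first integral on the right is $\bar m_2\int_\Pi m_1+o(1)=\bar m_1\bar m_2|\Pi|+o(1)$, and the second has the same value up to $o(1)$. Evaluating the corner term by (9), we obtain

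$$\big(f(b')-f(b)\big)\big(g(a')-g(a)\big)=c\,(a'-a)(b'-b)+o(1). \tag{10}$$

Choose $a\to0$, $b\to0$ and $b'\to1$. With $a'\to1$, (10) gives $|f(b')-f(b)|\ge|c|/4-o(1)$. Since $f(0)=f(1)$, one of the pairs $(y,y')=(0,b)$ or $(b',1)$ satisfies
$$|f(y)-f(y')|\ge|c|/8-o(1),\qquad |y-y'|=o(1).$$
Next choose $a'\to\delta=|c|/20$. Then (10) gives $|g(a')-g(a)|\ge|c|\delta/4-o(1)$. For $v=(a,y)$ and $v'=(a',y')$, the Lipschitz bound and (9) eventually yield
$$|\omega_1(v)-\omega_1(v')|\ge|c|/8-\delta-o(1)>|a-a'|,$$
$$|\omega_2(v)-\omega_2(v')|\ge|c|\delta/4-o(1)>|y-y'|.$$
This contradicts (6) and proves (8).

*Step 4: conclusion.* By (8) and continuity, either $u_2$ is a strict local extremum of $\omega_1(u_1,\cdot)$, or the nearby difference quotients at $u_2$ all have one sign. Each line has only countably many strict local extrema. Lemma 5 (ii) and Fubini's theorem finish the proof. ∎

Consider the polynomial
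$$P_x(t)=\sum_{S\subset N}p_S(x)\,t^{N\setminus S}.$$
It has degree one in each variable, and the coefficient of $t^N$ is $1$. Its irreducible real factors therefore involve disjoint sets of variables. These sets partition $N$, and we call them the *blocks of $F$ at $x$*.

**Theorem 3.** *Let $F$ be a continuous $P_0$ function. The following statements hold for almost every $x\in\mathbb R^n$.*

(i) *For each block $B$ at $x$, the slice $F_B(\cdot,x_{N\setminus B})$ is Fréchet differentiable at $x_B$.*

(ii) *The block diagonal matrix $J(x)$ formed from the Jacobians of these slices satisfies $\det J(x)_{SS}=p_S(x)$ for all $S\subset N$. In particular, it is a $P_0$ matrix.*

*Proof.* The normalized factor of $P_x$ belonging to $B$ is $\sum_{S\subset B}p_S(x)t^{B\setminus S}$. By Lemma 4, this is almost everywhere the polynomial of the slice. By Fubini's theorem it therefore suffices to prove the following: at almost every $x$ where $P_x$ is irreducible, $F$ is differentiable and $\det(F'(x)+T)=P_x(t)$. For $n=1$ this is Lebesgue's theorem, so let $n\ge2$.

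*Step 1: choice of a regularization.* For irreducible $P=P_x$ and $i\ne j$, the polynomial
$$\Delta_{ij}=\partial_iP\,\partial_jP-P\,\partial_i\partial_jP$$
is nonzero. This criterion is known [17], and we recall the reason. Write $P=At_i+C$ with $A,C$ free of $t_i$, so that $\Delta_{ij}=A\partial_jC-C\partial_jA$. Irreducibility makes $A$ and $C$ coprime. If $\Delta_{ij}=0$, then $A$ divides the nonzero polynomial $\partial_jA$, which is impossible.

So it is enough to fix a rational $t>0$ and to consider the set $E$ of those $x$ for which $P_x$ is irreducible and all $\Delta_{ij}(t)$, $i\ne j$, are nonzero.

*Step 2: partial derivatives of the inverse.* Put $V=F+T$ and $\omega=TV^{-1}$. The $P_0$ property of $F$ shows that $\omega$ satisfies (6). For a Borel set $X$, the $S$th minor measure of $\omega$ at $V(X)$ equals $\lambda[\psi_1,\dots,\psi_n](X)$, where $\psi_i=t_ia$ for $i\in S$ and $\psi_i=b+t_ia$ otherwise.

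By Theorem 2, this quantity is at most $|V(X)|$. Thus the minor measures of $\omega$ have densities $m_S\in[0,1]$. Comparing absolutely continuous parts in $x$ gives
$$m_S(V(x))=t^S\,\partial_SP_x(t)/P_x(t)\quad\text{for almost every }x,$$
where $\partial_S=\prod_{i\in S}\partial_i$. After removing a null set from $E$, we have
$$m_im_j-m_{ij}=t_it_j\Delta_{ij}(t)/P_x(t)^2\ne0\quad\text{on }V(E).$$
Apply Lemmas 4 and 6 to the two-dimensional slices of $\omega$. They show that $\partial_j\omega_i$ exists almost everywhere on $V(E)$ for $i\neq j$. For $i=j$ this follows from monotonicity.

*Step 3: return to $F$.* By Lemma 5 (iii), $V^{-1}$ agrees with $C^1$ maps on countably many compact sets covering almost all of $V(E)$. By (5), $V^{-1}$ sends null sets to null sets. The critical values of the $C^1$ maps also form a null set, and away from their critical points these maps have local $C^1$ inverses. Hence almost all of $E$ is covered by countably many Borel sets $K$, on each of which $F$ agrees with a $C^1$ map $\tilde F$.

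For each $t'>0$, the map $F+T'$ is injective. The area formula and (5) give $P_x(t')=|\det(\tilde F'(x)+T')|$ for almost every $x\in K$. Using rational $t'$ and continuity, this holds for almost every $x\in K$ and all $t'>0$ at once. The left side is positive, so the determinant never changes sign, and it is positive for large $t'$.

Thus $J=\tilde F'(x)$ satisfies $\det(J+T')=P_x(t')$. Since $P_x$ is irreducible, $J$ is an irreducible matrix.

*Step 4: Fréchet differentiability.* We first show that for each $w\ne0$ there is a vector $v$ with

$$v_i(Jv-w)_i<0\quad\text{for all } i\in N. \tag{11}$$

For a diagonal matrix $D$ with large positive entries $d_j$, put
$$v=(J+D)^{-1}w=\sum_{k\ge0}(-D^{-1}J)^kD^{-1}w.$$
Then $Jv-w=-Dv$, so we only need all $v_i\ne0$. In the directed graph of $J$, take a shortest path $i=i_0,\dots,i_k$ from $i$ to the support of $w$. Its vertices have distances $k,\dots,0$ from that support. So it is the only walk that contributes to the monomial $(d_{i_0}\cdots d_{i_k})^{-1}$ in $v_i$. Hence each $v_i$ is a nonzero rational function of $D$, and a generic $D$ gives (11).

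Now let $x\in K$ be a point as in Step 3 that is also a density point of $K$. Normalize so that $x=0$ and $F(0)=0$. The remainder $r(y)=F(y)-Jy$ is $o(\|y\|)$ for $y\in K$.

Suppose that $\limsup_{y\to0}\|r(y)\|/\|y\|>\delta>0$. Punctured balls are connected, so there are nonzero $y^k\to0$ with $\|r(y^k)\|=\delta\rho_k$, where $\rho_k=\|y^k\|$. Along a subsequence, $r(y^k)/\rho_k\to w\neq0$. Take $v$ from (11). Since $0$ is a density point, there are $z^k\in K$ with $z^k-y^k=\rho_k(v+o(1))$. Then
$$F(z^k)-F(y^k)=\rho_k\big(Jv-w+o(1)\big).$$
By (11), the pair $z^k,y^k$ violates the $P_0$ property for large $k$. Therefore $F'(0)=J$. ∎

Theorems 2 and 3 extend the determinant of the Newton matrix in [1, Lemma 6] to continuous functions.

**Corollary 1.** *Let $F$ be a continuous $P_0$ function and $0<\mu<1$. The absolutely continuous part of $E\mapsto|\Phi(\mu,E)|$ has density $\det(D_1+D_2J(x))>0$. Here $D_1$ and $D_2$ are the positive diagonal matrices with entries $\partial_a\phi$ and $\partial_b\phi$ at $(\mu,x_i,F_i(x))$.*

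**Remark.** The examples in Section 1 show that differentiability within blocks cannot be improved to differentiability of $F$. In the first example the blocks are $\{1\}$ and $\{2,3\}$.

## 4 Convergence analysis

We now let the lower bounds $l$ and the vector $q$ be random, and consider

$$x\ge l,\qquad F(x)+q\ge0,\qquad (x-l)^T(F(x)+q)=0. \tag{12}$$

Its smoothed equations are

$$\phi(\mu,\,x_i-l_i,\,F_i(x)+q_i)=0,\qquad i\in N. \tag{13}$$

For $0<\mu<1$ they have a unique solution $x(\mu)$. For $\mu=0$ they are equivalent to (12). The event $x(0)\in E$ means that (12) has a solution in $E$. We do not assume that (12) is always solvable.

**Assumption 1.** *The pairs $(l_i,q_i)$, $i\in N$, are independent, and each has a density on $\mathbb R^2$.*

**Theorem 4.** *Let $F$ be a continuous $P_0$ function, let Assumption 1 hold, and let $0\le\mu<1$. Put*
$$\Theta_i^\mu(a,b)=\mathbb P\{\phi(\mu,a-l_i,b+q_i)\ge0\}.$$
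*Then (13) almost surely has at most one solution, and for every Borel set $E$,*

$$\mathbb P\{x(\mu)\in E\}=\lambda[\Theta_1^\mu,\dots,\Theta_n^\mu](E). \tag{14}$$

*Proof.* Put $d=l+q$. By Lemma 1, (13) is equivalent to
$$\chi_\mu(x_i-d_i,F_i(x))=-q_i,\qquad i\in N.$$
Given $d$, the left side is a continuous $P_0$ function. The right side has independent coordinates with densities. Lemma 3 gives almost sure uniqueness.

Let $C_i(\cdot\mid d_i)$ be the conditional distribution function of $-q_i$, which is continuous. Define
$$\theta_{i,d_i}(a,b)=C_i\big(\chi_\mu(a-d_i,b)\mid d_i\big)\in\mathcal M.$$
If $U$ is uniform on $(0,1)^n$, the equations $C_i(r_i\mid d_i)=U_i$ almost surely determine $r$, and $r$ has the conditional law of $-q$. Therefore
$$\mathbb P\{x(\mu)\in E\mid d\}=\lambda[\theta_{1,d_1},\dots,\theta_{n,d_n}](E).$$
Moreover, $\mathbb E\,\theta_{i,d_i}=\Theta_i^\mu$, and this function lies in $\mathcal M$ by dominated convergence.

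Take $m$ independent copies of $d$, and let $\bar\theta_i$ be the average of the $m$ corresponding functions $\theta_{i,d_i}$. Expanding by Theorem 2 and using the independence of the coordinates, we get
$$\mathbb E\,\lambda[\bar\theta_1,\dots,\bar\theta_n](E)=\mathbb P\{x(\mu)\in E\}.$$
As $m\to\infty$, almost surely $\bar\theta_i\to\Theta_i^\mu$ at all rational points. The functions are monotone and the limit is continuous, so the convergence is locally uniform. All the measures have mass at most $1$. Lemma 3 (iii) and bounded convergence give (14) for boxes, and hence for Borel sets. ∎

For $\mu=0$, the function $\Theta_i^0$ is the joint distribution function $H_i$ of $(l_i,-q_i)$. This gives an analogue of Rosenblatt's probability integral transform [18].

**Corollary 2.** *Let $F$ be a continuous $P_0$ function, let Assumption 1 hold, and let $U$ be uniform on $(0,1)^n$. For every Borel set $E$, problem (12) and the system*
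$$H_i(x_i,F_i(x))=U_i,\qquad i\in N,$$
*have a solution in $E$ with the same probability. If (12) is almost surely solvable, then the $n$ numbers $H_i(x_i,F_i(x))$ at its solution are independent and uniform on $(0,1)$.*

**Remark.** Let all $l_i$ and $-q_i$ be independent, with the Gumbel distribution function $\exp(-\exp(-a/\sigma))$. The system in Corollary 2 becomes
$$-\sigma\ln\big(\exp(-x_i/\sigma)+\exp(-F_i(x)/\sigma)\big)=\xi_i,\qquad i\in N,$$
where the $\xi_i$ are independent with the same Gumbel law. The left side is a smoothing function of Chen and Mangasarian [19]. So one smoothed system, at a fixed parameter, samples the solution of (12) exactly. This is a counterpart for complementarity problems of the Gumbel-max identity used in discrete optimization [20].

For the function (2) the two laws differ, but their difference can be bounded uniformly in $F$.

**Theorem 5.** *Let $F$ be a continuous $P_0$ function, and let all $l_i,q_i$ be independent normal variables with mean $0$ and variance $\sigma^2$. For $R\ge0$, let $\pi_R$ be the probability that (12) has no solution in*
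$$\Omega_R=\{x: x\le Re,\ F(x)\le Re\}.$$
*If $0<\mu\le\min\{\frac12,\sigma\}$, then for every Borel set $E$,*

$$\big|\mathbb P\{x(\mu)\in E\}-\mathbb P\{x(0)\in E\}\big|\le\frac{n\mu^2}{\sigma^2}\Big(6+4\ln\frac\sigma\mu+8\sigma(R+\sigma)\Big)+\pi_R. \tag{15}$$

*Proof.* Let $g$ be the normal density with variance $\sigma^2$. The functions $\Theta^\mu=\Theta_i^\mu$ and $\Theta^0=\Theta^0_i$ are smooth and symmetric in $a,b$. By Lemma 1,
$$\partial_a\Theta^\mu=\int_{-\infty}^\infty g(a-k(w))\,g(b-w)\,dw,\qquad\partial_a\Theta^0=\int_0^\infty g(a)\,g(b-w)\,dw.$$
The inequality $1-\exp(-s)\le s$, together with $g\geq0$, gives for all $a$ and $k$
$$g(a)-g(a-k)\le g(a)\,(1+|a|/\sigma)\min\{1,|k|/\sigma\}.$$
For $b\le R$, Lemma 1 (ii) and $g\le1/(2\sigma)$ yield
$$\begin{aligned}
\int_0^\infty\min\Big\{1,\frac{|k(w)|}\sigma\Big\}g(b-w)\,dw
&\le\frac{2\mu^2(R+\sigma)}\sigma+\frac{\mu^2}{\sigma^2}+\frac1{2\sigma}\int_0^\sigma\min\Big\{1,\frac{\mu^2}{\sigma w}\Big\}dw\\
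&=\frac{\mu^2}{\sigma^2}\Big(\frac32+\ln\frac\sigma\mu+2\sigma(R+\sigma)\Big)=:\kappa.
\end{aligned}$$
Define
$$\eta_1(a)=\kappa\int_{-\infty}^ag(s)(1+|s|/\sigma)\,ds,\qquad\eta(a,b)=\eta_1(a)+\eta_1(b).$$
Then $\eta$ is a $C^1$ function in $\mathcal M$ with values in $[0,4\kappa]$. For $a,b\le R$, the estimates above and symmetry give
$$\partial_a\Theta^0\le\partial_a\Theta^\mu+\partial_a\eta,\qquad\partial_b\Theta^0\le\partial_b\Theta^\mu+\partial_b\eta.$$

Let $E\subset\Omega_R$. In $\lambda[\Theta^0,\dots,\Theta^0](E)$, replace the arguments by $\Theta^\mu$ one at a time. The measures $\nu_S$ in (4) are nonnegative. So each replacement lowers the value by at most
$$\lambda[\Theta^\mu,\dots,\Theta^\mu,\eta,\Theta^0,\dots,\Theta^0](E).$$
This is the volume of a subset of a box with one side $4\kappa$ and all other sides $1$. By Theorem 4,
$$\mathbb P\{x(\mu)\in E\}\ge\mathbb P\{x(0)\in E\}-4n\kappa.$$
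For arbitrary $E$, apply this inequality to $E\cap\Omega_R$ and to $\Omega_R\setminus E$. Since $\mathbb P\{x(0)\in\Omega_R\}=1-\pi_R$, we obtain (15). ∎

The function $F$ enters (15) only through $\pi_R$. Our last result shows that the order in $\mu$ cannot be improved, and that (15) has no analogue for the distance between the two points.

**Theorem 6.** *Let the noise be as in Theorem 5, with $\sigma=1$.*

(i) *For $n=1$ and $F(x)=x$, there is $c>0$ such that, for all small $\mu>0$,*
$$\mathbb P\{x(0)\le0\}-\mathbb P\{x(\mu)\le0\}\ge c\,\mu^2\ln(1/\mu).$$

(ii) *Consider the smooth $P$ functions $F(x)=(x_1,\ x_2-8\sin Mx_1)$. For these, $\pi_R\to0$ as $R\to\infty$, uniformly in $M$. However, for each $\mu\in(0,\frac12]$ and all sufficiently large $M$,*
$$\mathbb P\{\|x(\mu)-x(0)\|\ge1\}\ge1/15.$$

*Proof.* (i) The two probabilities are the Gaussian measures of $\mathbb R^2_+$ and of $K=\{\phi(\mu,\cdot,\cdot)\ge0\}$. By (3), $K\setminus\mathbb R_+^2$ lies in two sectors of angle $O(\mu^2)$. Also by (3), $\mathbb R_+^2\setminus K$ contains $\{(a,b)\in[0,\frac12]^2:ab<\mu^2/4\}$, whose area is $\frac14\mu^2(1+2\ln(1/\mu))$. The claim follows.

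(ii) Put $\beta_1=-q_1$ and $\beta_2=-q_2+8\sin Mx_1(\mu)$. For $0\le\mu\le\frac12$, Lemma 1 gives
$$x_i(\mu)=\tfrac12\big(l_i+\beta_i+h_\mu(l_i-\beta_i)\big)\le\max\{l_i,\beta_i\}+\mu,$$
with equality for $\mu=0$. In particular $x(0)$ and $F(x(0))$ are bounded in terms of the noise, uniformly in $M$. This proves the statement about $\pi_R$.

Fix $\mu>0$. The function $h_\mu(z)-|z|$ has nonzero derivative for $z\ne0$, so the pair $(x_1(0),x_1(\mu))$ has a density. By the Riemann–Lebesgue lemma, the phases $Mx_1(0)$ and $Mx_1(\mu)$ modulo $2\pi$ become independent and uniform as $M\to\infty$. They are independent of $(l_2,q_2)$. Hence the event
$$\sin Mx_1(0)\ge\tfrac12,\qquad\sin Mx_1(\mu)\le0,\qquad|l_2|\le1,\quad|q_2|\le1$$
has limiting probability greater than $0.68^2/6>1/15$. On this event, $x_2(0)\ge3$ and $x_2(\mu)\le\frac32$. ∎
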